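\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mcx}{\mathcal X}
\newcommand{\mca}{\mathcal A}
\newcommand{\mcf}{\mathcal F}
\newcommand{\mcr}{\mathcal R}
\newcommand{\err}{\mathcal E}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\Qe}{Q^{\epsilon}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\one}{\mathbf 1}
\newcommand{\nv}[1]{\|#1\|_v}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}

\title{Optimistic Initialization Makes $\epsilon$-Greedy Linear SARSA\\ Learn a Near-Optimal Policy at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

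\begin{document}
\maketitle

\begin{abstract}
SARSA with overlapping local features, $\epsilon$-greedy actions and optimistic initial values is a textbook method for control in continuous state spaces. The convergence theorems for linear SARSA do not cover it. They require a policy improvement operator with a small Lipschitz constant, and they leave open the quality of the learned policy \cite{PP,MMR,ZXL}. We analyze the unmodified method on a single trajectory of a Markov decision process with a continuous transition density. The policy is improved at every step, and there is no projection, target network or annealing. We prove that, with fine enough features and small enough steps, SARSA approaches the optimal $\epsilon$-soft action-value function with high probability. With B-splines it stays nearby forever, and the last iterate attains the minimax squared error $T^{-2s/(2s+d)}$ for every smoothness $s$ and dimension $d$. With tile coding we obtain a slower polynomial rate. The main obstacle is that the greedy policy can change from one tile to the next, so the sampling distribution need not be smooth at the scale of the features, however fine they are. We show that optimistic initialization makes this feedback dissipative in a norm weighted by the inverse Bellman residual. The results extend to fitted SARSA.
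\end{abstract}

\section{Introduction}

SARSA \cite{RN} keeps an estimate of the action-value function, acts almost greedily with respect to it, and corrects it by a temporal difference (TD) update after each transition. With a look-up table it converges \cite{SJLS}. In a continuous state space, the standard recipe replaces the table by overlapping local features, such as tile coding, and starts from values that are too high \cite{S96,SB}. Sutton \cite{S99} asked what can be guaranteed about the quality of the solution that linear $\epsilon$-greedy SARSA finds.

For arbitrary features, little can be guaranteed. The iterates may chatter \cite{G96}, and linear $\epsilon$-greedy methods may settle on a poor policy \cite{GT}. The positive results therefore restrict the policy improvement operator. Perkins and Precup \cite{PP} and Melo, Meyn and Ribeiro \cite{MMR} proved convergence when it is Lipschitz with a small constant. Zou, Xu and Liang \cite{ZXL} obtained finite-sample bounds under this condition, for a continuous state space and a single trajectory. They noted that exploitation calls for a large constant, and posed the performance of the resulting policy as an open problem.

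We address both points for the standard recipe. One might hope that fine features alone make SARSA behave like a table. The difficulty is that the greedy action depends discontinuously on the estimate. A tiny ripple at the scale of the features changes the learning rates of the actions by a constant factor at that same scale, and this can enlarge the ripple. Refining the features does not weaken the feedback. Our main observation is that the initialization controls its sign. While the values fall, an action that is too high at some location is selected there more often, and so it is lowered faster.

\subsection{Contributions}

\textbf{A stability mechanism for greedy sampling.} We couple SARSA to an auxiliary tabular iteration driven by the same trajectory. Optimistic initialization keeps the Bellman residual of this iteration strictly positive. If the distance between the two is weighted by the inverse residual, the discontinuous part of the drift has a favorable sign. No continuity of the behavior policy, in the parameter or in the state, is needed.

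\textbf{Performance and finite-sample bounds for $\epsilon$-greedy SARSA.} We bound the distance from the iterate to the optimal $\epsilon$-soft action-value function, and hence the loss of the learned policy. The result holds for every discount factor and every $\epsilon\in(0,1)$. It needs no realizability or action-gap assumption. With splines the rate is minimax optimal, without logarithmic factors. The leading constants are polynomial in the problem parameters, but our threshold for ``fine enough'' is not (see Section~\ref{sec:disc}).

\textbf{Fitted SARSA algorithm.} The same bounds hold for the fitted algorithm of \cite{ZXL}, in which the policy is improved once every $B$ steps.

\subsection{Related Work}

\textbf{On-policy SARSA algorithm.} Gordon \cite{G00} proved convergence to a bounded region when the policy is frozen within episodes. Zhang, Tachet des Combes and Laroche \cite{ZTL} proved convergence of projected SARSA to a region for any Lipschitz constant, provided the rewards are small enough. De Farias and Van Roy \cite{DV} studied the existence of fixed points, and Van Roy \cite{VR} bounded their performance loss for state aggregation. Gopalan and Thoppe \cite{GT} described the limits of $\epsilon$-greedy methods with idealized sampling by differential inclusions. For Q-learning, Meyn \cite{M24} proved boundedness under nearly greedy sampling, and Mehta and Meyn \cite{MM} found multiple equilibria even when $Q^*$ is representable. We know of no earlier guarantee that $\epsilon$-greedy SARSA with overlapping features reaches a near-optimal policy.

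\textbf{Q-learning in continuous state spaces.} Convergence is known for quantization \cite{KSY} and for updates designed to be stable in the sup norm \cite{G95,SS,SX,W26}. Zhao and Lai \cite{ZL} attain the minimax rate for $s=1$, up to logarithms, by averaging stored nearest neighbors. The ordinary TD update with overlapping features is not an averaging operation, so these arguments do not apply to it.

\textbf{Fitted value/policy iteration algorithms.} Batch methods have performance bounds because each iteration solves a regression problem \cite{MS,LGM}. Van der Laan and Kallus \cite{LK} combine local contraction with temperature annealing for a reweighted batch method. We also finish with a local argument, but we reach the local regime at a fixed $\epsilon$ and with the original update.

\textbf{Origins of the techniques.} Optimistic values are usually studied as a means of exploration \cite{EM}. The monotone decrease of tabular value iteration from above is classical \cite{BT}, and so is the comparison of two flows through a monotone operator \cite{Br}. Our local analysis uses the on-policy inequality of \cite{TV} in a telescoping form, as in \cite{SW}, and an action-gap estimate of the kind in \cite{AT,Fa}. Comparison with an auxiliary process and conditioning on a lagged iterate are taken from \cite{ZXL}, although our auxiliary process is different. To our knowledge, the inverse-residual weighting is new.

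\section{Preliminaries}

\subsection{Markov Decision Process}

The state space is $\mcx=[0,1]^d$, the action set $\mca$ is finite, and $\gamma\in(0,1)$ is the discount factor. We write $z=(x,a)$. Given the past and the current pair $z_t$, the reward $r_t\in[0,1]$ has mean $r(z_t)$, and $x_{t+1}$ has density $p(\cdot|z_t)$. Let $Q^\pi$ be the action-value function of a policy $\pi$, and let $Q^*$ be the optimal one.

Fix $\epsilon\in(0,1)$. A distribution on $\mca$ is \emph{$\epsilon$-soft} if it gives each action probability at least $\epsilon/|\mca|$. For $q\in\mR^{\mca}$, the maximum of $\pi\cdot q$ over $\epsilon$-soft $\pi$ is
\[
M(q)=(1-\epsilon)\max_a q_a+\frac{\epsilon}{|\mca|}\sum_a q_a .
\]
The operator $(\bH Q)(z)=r(z)+\gamma\int_\mcx p(y|z)M(Q(y,\cdot))\,dy$ is monotone and is a $\gamma$-contraction in the sup norm. Its fixed point $\Qe$ is the action-value function of the best $\epsilon$-soft policy. We measure errors in the norm $\|g\|^2=\sum_a\int_\mcx g(x,a)^2dx$, with inner product $\langle\cdot,\cdot\rangle$.

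\begin{assumption}\label{a1}
For each $a$, the functions $r(x,a)$ and $p(y|x,a)$ are continuous in $(x,y)$.
\end{assumption}

\begin{assumption}\label{a2}
There are $k\ge1$ and $p_0>0$ such that, from every $z_0$ and under every history-dependent $\epsilon$-soft strategy, the density of $x_k$ is at least $p_0$ on $\mcx$.
\end{assumption}

Assumption~\ref{a2} holds as soon as the uniformly random policy has a positive $k$-step density. Both assumptions hold, for example, for continuous dynamics with Gaussian noise reflected at the boundary. We put
\[
\bar p=\max p,\qquad \kappa=\epsilon p_0/|\mca|,\qquad w_0=(1-\gamma)\kappa/8,
\]
and let $\omega$ be a common modulus of continuity of $r$ and $p$.

\subsection{Linear Function Approximation}

\begin{definition}
A \emph{coarse coding} of width $h$ and volume $v>0$ is a family of measurable functions $b_1,\dots,b_N:\mR^d\to[0,1]$ such that
(i) $\sum_jb_j\le1$, with equality on $\mcx$;
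(ii) $\int_{\mR^d}b_j=v$ for all $j$; and
(iii) $b_j$ vanishes outside the ball of radius $h$ around a point $c_j\in\mcx$.
\end{definition}

For $\theta\in\mR^{N\times\mca}$, let $Q_\theta(x,a)=\sum_jb_j(x)\theta_{j,a}=\phi(x,a)^T\theta$. We use $\langle\theta,\theta'\rangle_v=v\,\theta^T\theta'$ and the corresponding norm $\nv{\cdot}$. The coding is \emph{$\lambda$-stable} if $\|Q_\theta\|^2\ge\lambda\nv{\theta}^2$ for all $\theta$. Every coding is $0$-stable.

There are two main examples. In both, we keep the functions that are not identically zero on $\mcx$.
\begin{itemize}
\item \emph{Tile coding.} Take $n$ arbitrarily shifted grids of cubes of side $\ell$, and let each $b_j$ be $1/n$ times the indicator of a cube. Then $h=\ell\sqrt d$ and $v=\ell^d/n$.
\item \emph{B-splines.} Take tensor-product cardinal B-splines of a fixed order at least two, with knot spacing $\ell$, where $1/\ell$ is an integer. Then $h=O(\ell)$ and $v=\ell^d$. The splines that are active on a grid cell are linearly independent there \cite{Sch}. By scaling, the coding is $\lambda$-stable for some $\lambda>0$ that does not depend on $\ell$.
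\end{itemize}

For a function $g$ on $\mcx\times\mca$, define the parameter $Ig$ and the oscillation of $g$ by
\[
(Ig)_{j,a}=g(c_j,a),\qquad \osc(g)=\sup\{|g(x,a)-g(x',a)|:\ a\in\mca,\ |x-x'|\le h\}.
\]

\section{Finite-Sample Analysis for SARSA}

\subsection{SARSA with Optimistic Initialization}

A policy improvement operator is a measurable map $\Gamma$ from $\mR^\mca$ to $\epsilon$-soft distributions, applied at each state. It has \emph{defect} $\zeta$ if $\Gamma(q)\cdot q\ge M(q)-\zeta$ for all $q$. The $\epsilon$-greedy operator has $\zeta=0$, with any tie-breaking rule. The $\epsilon$-softmax operator at temperature $\tau$ has defect $\tau\log|\mca|$. We will ask that $\zeta$ be small, which for softmax means a \emph{large} Lipschitz constant.

Fix $U>1/(1-\gamma)$ and write $Q_t=Q_{\theta_t}$. Ordinary SARSA is Algorithm~\ref{alg} with $B=1$, and we take $B=1$ in this section. For $\epsilon$-greedy actions, a shift of the rewards shows that this initialization includes the common choice of zero weights with uniformly negative rewards.

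\begin{algorithm}[ht]
\caption{SARSA with optimistic initialization}\label{alg}
\begin{algorithmic}
\State Set every coordinate of $\theta_0$ to $U$
\State Draw $x_0\sim p(\cdot|z_{-1})$ for an arbitrary pair $z_{-1}$, and draw $a_0\sim\Gamma(Q_0(x_0,\cdot))$
\For{$t=0,1,2,\dots$}
\State $\pi_t\leftarrow\Gamma(Q_{B\lfloor t/B\rfloor})$
\State Observe $r_t$ and $x_{t+1}$, and draw $a_{t+1}\sim\pi_t(\cdot|x_{t+1})$
\State $\Delta_t\leftarrow r_t+\gamma Q_t(z_{t+1})-Q_t(z_t)$
\State $\theta_{t+1}\leftarrow\theta_t+\alpha_t\Delta_t\phi(z_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Sample Analysis}

Assumptions~\ref{a1} and~\ref{a2} are in force from now on. The letter $K$ denotes constants bounded by a polynomial in $|\mca|$, $U$, $\bar p$ and $1/\kappa$. The constants $\eta$ and $C$ may depend on the MDP, on $\epsilon$ and $U$, and on the quantities fixed at the start of each theorem. No constant depends on the particular coding, on $\Gamma$, on $\alpha_0$ or on $T$. We write $\mE[X;\Omega]=\mE[X\one_\Omega]$.

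\begin{theorem}[Diminishing step size]\label{t1}
Fix $\delta\in(0,1)$, $\lambda\in(0,1]$ and $w\in(0,\lambda w_0]$. There are $\eta>0$ and $C<\infty$ with the following property. Run Algorithm~\ref{alg} with a $\lambda$-stable coarse coding and $\alpha_t=\frac{2}{wv(t+t_*)}$, where $t_*>0$. Suppose that $h,\alpha_0,\zeta\le\eta$, and let $\err=\min_\theta\|Q_\theta-\Qe\|+\zeta$. Then there is an event $\Omega$ with $\mP(\Omega)\ge1-\delta$ such that, for all $T\ge Ct_*$,
\[
\mE\big[\|Q_T-\Qe\|^2;\Omega\big]\le K\Big(\frac{\err^2}{w}+\frac{1}{w^2vT}\Big)+\frac{Ct_*^2}{T^2}.
\]
\end{theorem}

The event $\Omega$ does not depend on $T$. On it, any chattering that persists has mean square size at most a constant times $\err^2$. The next theorem needs no stability, and it allows linearly dependent features.

\begin{theorem}[Constant step size]\label{t2}
Fix $\delta\in(0,1)$. There are $\eta>0$ and $C<\infty$ with the following property. Run Algorithm~\ref{alg} with any coarse coding and $\alpha_t=\alpha_0$. Suppose that $h,\alpha_0,\zeta\le\eta$, and let $\err=\|Q_{I\Qe}-\Qe\|+\zeta$. If $C\le\alpha_0vT\le\eta/(\alpha_0+\err^2)$, then there is an event $\Omega$ with $\mP(\Omega)\ge1-\delta$ such that
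\[
\frac2T\sum_{T/2\le t<T}\mE\big[\|Q_t-\Qe\|^2;\Omega\big]\le\frac{K}{\alpha_0vT}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\Gamma$ be $\epsilon$-greedy and fix $\delta\in(0,1)$. The following hold for all large $T$, with $\mP(\Omega)\ge1-\delta$.
\begin{enumerate}
\item Let $\Qe$ be H\"older smooth of order $s>0$. Use B-splines of order greater than $s$, with $\ell\asymp T^{-1/(2s+d)}$, and the steps of Theorem~\ref{t1} with $t_*=\ell^{-d}\log T$. Then
\[
\mE\big[\|Q_T-\Qe\|^2;\Omega\big]=O\big(T^{-2s/(2s+d)}\big).
\]
\item Let $\Qe$ be Lipschitz. Use tile coding with a fixed number of tilings, $\ell=(T\log T)^{-1/(d+4)}$ and $\alpha_t=\ell^2$. Then the average in Theorem~\ref{t2} is $O(T^{-2/(d+4)}\log T)$.
\end{enumerate}
\end{corollary}

The function $\Qe$ is $s$-H\"older whenever $r(x,a)$ and $p(y|x,a)$ are $s$-H\"older in $x$, uniformly in $y$.

No algorithm can improve the first rate. Take $p\equiv1$ and Bernoulli rewards whose mean $r(x)$ does not depend on the action. Then $r=\Qe(\cdot,a)-\gamma\int\Qe(y,a)\,dy$. An estimate of $\Qe$ therefore yields an equally accurate estimate of a regression function from $T$ i.i.d.\ samples. The minimax squared error for that problem over an $s$-H\"older ball has order $T^{-2s/(2s+d)}$, also in probability \cite{St}.

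The following lemma converts these bounds into guarantees for the policy, at every initial pair.

\begin{lemma}\label{l:perf}
For bounded $Q$ and $\pi=\Gamma(Q)$,
\[
\|\Qe-Q^\pi\|_\infty\le\frac{\bar p\,(\zeta+2\|Q-\Qe\|)}{1-\gamma},\qquad\text{and}\qquad \|Q^*-\Qe\|_\infty\le\frac{\epsilon}{(1-\gamma)^2}.
\]
\end{lemma}

Thus any prescribed loss relative to $Q^*$ is achieved by choosing $\epsilon$ small and then $T$ large.

\subsection{Outline of Technical Proof of Theorem~\ref{t1}}

\begin{proof}[Proof sketch]
Let $\beta_t=v\alpha_t$, and let $\mu_t=p(\cdot|z_{t-1})$ be the conditional density of $x_t$.

\textbf{Step 1.} Auxiliary iteration. Let $\sigma$ be the $\epsilon$-softmax operator at a small temperature $\tau$. Starting from $u_0\equiv U$, define functions on $\mcx\times\mca$ by
\begin{equation}\label{aux}
u_{t+1}=u_t-\beta_tg_t\rho_t,\qquad \rho_t=u_t-\bH u_t,\qquad g_t(x,a)=\mu_t(x)\,\sigma(u_t(x,\cdot))_a .
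\end{equation}
This iteration decreases to a small neighborhood of $\Qe$ while $\sum\beta_t$ is still bounded. Until then, its residual $\rho_t$ is bounded away from zero.

\textbf{Step 2.} Weighted comparison. This is the main step. Put $Z=Q-u$. In the drift of an unweighted squared distance, the two policies contribute $-\int\mu\sum_a(\pi_a-\sigma_a)\rho_aZ_a$. This term is of first order in $Z$ and has no sign. If coordinate $(j,a)$ is given the weight $1/\rho_t(c_j,a)$, the term becomes $-\int\mu\,(\pi-\sigma)\cdot(Q-u)$. Since $\pi$ is nearly greedy for $Q$ and $\sigma$ is nearly greedy for $u$, this is at most $\zeta+\tau\log|\mca|$. Gr\"onwall's inequality now applies with a constant that depends neither on $\tau$ nor on the coding.

\textbf{Step 3.} Local drift. Near $\Qe$, a wrong action is chosen only where its gap is small or the error is large. Because the next state has a bounded density, wrong choices bias the TD target by only $o(\|Q-\Qe\|)$. The remaining drift is that of on-policy TD, which is negative after telescoping.

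\textbf{Step 4.} A stopping argument shows that the iterates stay near $\Qe$ with high probability. The drift inequality then gives the rate.
\end{proof}

\section{Finite-Sample Analysis for Fitted SARSA Algorithm}

For $B>1$, Algorithm~\ref{alg} is the fitted SARSA algorithm of \cite{ZXL}, without its projection.

\begin{theorem}\label{t3}
Theorems~\ref{t1} and~\ref{t2} hold for every $B$ with $B^2\alpha_0\le1$, with constants that do not depend on $B$.
\end{theorem}

With the splines of Corollary~\ref{cor}, choose $t_*$ so that $\alpha_0=\min\{B^{-2},1/\log T\}$. Then $t_*^2/T^2=o(1/(vT))$ whenever $B=o((vT)^{1/4})$. The number of policy improvements can thus be cut by a power of $T$ while the minimax rate is kept.

\section{Discussion of the Assumptions}\label{sec:disc}

The small Lipschitz condition cannot give a result of this kind. In the notation of \cite{ZXL}, with $N$ features of joint norm at most one, the trace of $-A_{\theta^*}$ is at most $2$. Negative definiteness of $A_{\theta^*}+C\lambda I$ then forces $C\lambda<2/N$. For a nonatomic invariant law, their $\lambda$ is at least $6R|\mca|$. Hence $|\pi_\theta(a|x)-\pi_0(a|x)|<1/(3N|\mca|)$ on the whole projection ball. Under that condition, richer features leave the policy less room to move.

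Our analysis has its own limits. The threshold $\eta$ comes from nested applications of Gr\"onwall's inequality and is extremely small. We therefore obtain the rate in $T$, but no practical resolution, and no burn-in that is polynomial in $1/(1-\gamma)$. For tile coding the guarantee covers a long but finite horizon, and the rate is not minimax. The density assumption excludes deterministic dynamics, and we do not treat eligibility traces. Finally, optimistic initialization is essential to Step~2, but we have not proved that the conclusion fails without it.

\section{Conclusion}

We proved that $\epsilon$-greedy SARSA with fine local features and optimistic initial values learns a near-optimal policy from one trajectory, and that with splines it estimates the optimal $\epsilon$-soft values at the minimax rate. The proof identifies a role for optimism besides exploration: it makes the feedback from greedy sampling stabilizing.

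\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Useful Lemmas}

We treat a general $B$ with $B^2\alpha_0\le1$ throughout. The steps may be any deterministic, positive, nonincreasing sequence with $1/\alpha_{t+1}\le1/\alpha_t+1$. This gives $\sum_t\beta_t=\infty$ and
\begin{equation}\label{steps}
\beta_{t+1}\ge(1-\alpha_t)\beta_t,\qquad \alpha_i\le2\alpha_t\quad\text{for }0\le t-i\le1/\alpha_0 .
\end{equation}
We assume $h,\alpha_0,\zeta\le\eta$, and we will reduce $\eta$ finitely many times. From the start, we require $\eta\le1/4$, $(1+2\eta)^d\le4$ and $k^2\eta\le1$. Then $v\le(2h)^d\le1$ and $Nv\le(1+2h)^d\le4$.

Let $\mcf_t$ be generated by $z_0,r_0,\dots,r_{t-1},z_t$, so that $\theta_t$ and $\pi_t$ are $\mcf_t$-measurable. Let $\mcf_{-1}$ be trivial, and put $\theta_{-1}=\theta_0$, $\pi_{-1}=\pi_0$, $\alpha_{-1}=\alpha_0$ and $\Delta_{-1}=0$. Given $\mcf_{t-1}$, the pair $z_t$ has density
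\[
D_t(x,a)=\mu_t(x)\pi_{t-1}(a|x)\le\bar p .
\]
Assumption~\ref{a2} gives $\mE[\mu_t(y)|\mcf_{t-k}]\ge p_0$ for each $y$ and $t\ge k$. Consequently, for a random function $g$,
\begin{align}
\mE[g(z_t)^2|\mcf_{t-1}]&\le\bar p\|g\|^2&&\text{if $g$ is $\mcf_{t-1}$-measurable},\label{up}\\
\mE[g(z_t)^2|\mcf_{t-k}]&\ge\kappa\|g\|^2&&\text{if $g$ is $\mcf_{t-k}$-measurable}.\label{low}
\end{align}
Since $M$ is $1$-Lipschitz in the sup norm and $\mcx$ has volume one,
\begin{equation}\label{H}
\|\bH Q-\bH Q'\|_\infty\le\bar p\|Q-Q'\|,\qquad \osc(\bH Q)\le(1+\|Q\|_\infty)\,\omega(h).
\end{equation}

\begin{lemma}\label{l:feat}
For every parameter $\xi$ and bounded function $g$, the following hold.
\begin{enumerate}
\item[(a)] $\|Q_\xi\|\le\nv\xi$ and $\sqrt v\,\|Q_\xi\|_\infty\le\nv\xi$.
\item[(b)] $\nv{Ig}\le2\sqrt{|\mca|}\,\|g\|_\infty$ and $\|Q_{Ig}-g\|_\infty\le\osc(g)$.
\item[(c)] $\|Q_{(Ig)\xi}-gQ_\xi\|\le\osc(g)\nv\xi$, where $(Ig)\xi$ is the coordinatewise product.
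\item[(d)] $|\langle\xi,Ig\rangle_v-\langle Q_\xi,g\rangle|\le2\sqrt{|\mca|}\,\big(\osc(g)+\sqrt{\partial_h}\,\|g\|_\infty\big)\nv\xi$, where $\partial_h=(1+4h)^d-(1-4h)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives $Q_\xi(x,a)^2\le\sum_jb_j(x)\xi_{j,a}^2$, which implies (a). Part (b) follows from $Nv\le4$ and from the fact that $b_j(x)>0$ only if $|x-c_j|\le h$. For the same reason, the function in (c) is bounded in absolute value by $\osc(g)\sum_jb_j(x)|\xi_{j,a}|$, and (a) applies.

For (d), write $\langle Q_\xi,g\rangle=\langle\xi,\bar g\rangle_v$ with $\bar g_{j,a}=v^{-1}\int_\mcx b_j\,g(\cdot,a)$. If the ball of radius $h$ around $c_j$ lies in $\mcx$, then $|\bar g_{j,a}-g(c_j,a)|\le\osc(g)$. Otherwise the difference is at most $2\|g\|_\infty$, and $b_j$ is supported within $2h$ of the boundary. Since $\sum_jb_j\le1$, there are at most $\partial_h/v$ such indices. The Cauchy--Schwarz inequality finishes the proof.
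\end{proof}

The update rule gives
\begin{equation}\label{inc}
\langle\theta_{t+1}-\theta_t,\xi\rangle_v=\beta_t\Delta_tQ_\xi(z_t),\quad
\nv{\theta_{t+1}-\theta_t}^2\le\alpha_t\beta_t\Delta_t^2,\quad
\|Q_{t+1}-Q_t\|_\infty\le\alpha_t|\Delta_t| .
\end{equation}
Put $R=2\sqrt{|\mca|}\,U+2$ and $\mcr_t=\{\nv{\theta_i}\le R\text{ for all }i\le t\}$. Lemma~\ref{l:feat}(a) gives $\sqrt v\,|\Delta_t|\le1+2\nv{\theta_t}$. Hence
\begin{equation}\label{det}
\nv{\theta_{t+1}-\theta_t}\le3R\alpha_t\qquad\text{whenever }\nv{\theta_t}\le R .
\end{equation}
Put $\chi_t=\zeta+2\sum_{i=B\lfloor t/B\rfloor}^{t-1}\alpha_i|\Delta_i|$ and $\chi_{-1}=\zeta$. By the last bound in \eqref{inc},
\begin{equation}\label{greedy}
\pi_t(\cdot|x)\cdot Q_t(x,\cdot)\ge M(Q_t(x,\cdot))-\chi_t\qquad\text{for all }x .
\end{equation}

\begin{lemma}\label{l:mom}
Let $G=2+4R\sqrt{\bar p}$. Then $\mE[\Delta_t^2;\mcr_t]\le G^2$ and $\mE[(\chi_t-\zeta)^2;\mcr_t]\le16G^2\alpha_t$.
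\end{lemma}

\begin{proof}
We have $|\Delta_t|\le1+|Q_t(z_{t+1})|+|Q_{t-1}(z_t)|+\alpha_{t-1}|\Delta_{t-1}|$. Let $y_t=\mE[\Delta_t^2;\mcr_t]^{1/2}$. Since $\mcr_t\subseteq\mcr_{t-1}$, inequality \eqref{up} gives $y_t\le1+2R\sqrt{\bar p}+y_{t-1}/2$. Thus $y_t\le G$. By \eqref{steps} and Minkowski's inequality, the second expectation is at most $(4B\alpha_tG)^2$, and $B^2\alpha_t\le1$.
\end{proof}

For an $\epsilon$-soft policy $\pi$, define $\gap_\pi(x)=M(\Qe(x,\cdot))-\pi(\cdot|x)\cdot\Qe(x,\cdot)\ge0$.

\begin{lemma}\label{l:gap}
Let $\kappa'=(1-\gamma)\sqrt\kappa/(7\bar p)$. There is $R_1\in(0,1/2]$ with the following property. If $\|Q-\Qe\|\le3R_1$, and $\pi$ is $\epsilon$-soft with $\pi(\cdot|x)\cdot Q(x,\cdot)\ge M(Q(x,\cdot))-\chi$ for all $x$, then
\[
\int_\mcx\gap_\pi\le2\chi+\kappa'\|Q-\Qe\| .
\]
\end{lemma}

\begin{proof}
Write $\pi=\epsilon/|\mca|+(1-\epsilon)\varpi$. At a given state, put
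\[
A_a=\max_{a'}\Qe(x,a')-\Qe(x,a),\quad \hat A_a=\max_{a'}Q(x,a')-Q(x,a),\quad e=\max_a|Q-\Qe|(x,a).
\]
Then $\gap_\pi=(1-\epsilon)\sum_a\varpi_aA_a$ and $(1-\epsilon)\sum_a\varpi_a\hat A_a\le\chi$. If $A_a>4e$, then $\hat A_a\ge A_a-2e\ge A_a/2$. Therefore
\[
\gap_\pi\le2\chi+4e\,\one\{0<A_a\le4e\text{ for some }a\}.
\]
Let $m(s)$ be the volume of $\{x:0<A_a\le s\text{ for some }a\}$. These sets decrease to the empty set as $s\downarrow0$, so $m(s)\to0$. By Markov's inequality, the set in the indicator has volume at most $m(s)+16\|Q-\Qe\|^2/s^2$. The Cauchy--Schwarz inequality gives
\[
\int\gap_\pi\le2\chi+4\big(m(s)+144R_1^2/s^2\big)^{1/2}\|Q-\Qe\| .
\]
Choose $s$ small, and then $R_1$ small.
\end{proof}

We fix this $R_1$ and reduce $\eta$ so that
\begin{equation}\label{small}
4(2k+1)\,\bar pR\,\eta\le R_1/8 .
\end{equation}

\section{Convergence to a Neighborhood of $\Qe$}

Let $n_0$ be the least positive integer with $2\sqrt{|\mca|}\,U(\frac{1+\gamma}{2})^{n_0}\le R_1/32$. Define
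\[
S=1+n_0(1+2/\kappa),\qquad t_0=\min\Big\{t:\sum_{i<t}\beta_i\ge S\Big\},\qquad t_1=t_0+2k .
\]
By \eqref{small}, $\sum_{i<t_1}\beta_i\le S+1$.

In \eqref{aux} we take $\sigma(q)=\epsilon/|\mca|+(1-\epsilon)\,\mathrm{softmax}(q/\tau)$. This operator has defect $\tau\log|\mca|$, and each of its coordinates is $(1/\tau)$-Lipschitz in the sup norm. The functions $u_t$, $\rho_t$ and $g_t$ are $\mcf_{t-1}$-measurable.

In this section, $C$ denotes constants that \emph{do not depend on $\tau$}. We write $o(1)$ for a deterministic quantity that tends to zero as $\eta\to0$ with $\tau$ fixed, uniformly in $t\le t_0$, the coding, the steps, $B$ and $\Gamma$.

\begin{lemma}\label{l:aux}
Let $\rho_{\min}=((1-\gamma)U-1)e^{-2\bar p(S+1)}>0$. For $t\le t_0$, the following hold.
\begin{enumerate}
\item[(a)] $\Qe\le u_{t+1}\le u_t\le U$, $\ \rho_{t+1}\ge(1-\bar p\beta_t)\rho_t$, and $\rho_{\min}\le\rho_t\le U$.
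\item[(b)] $\osc(u_t)$, $\osc(g_t)$ and $\osc(1/\rho_t)$ are at most $o(1)$.
\item[(c)] $\mP(\nv{Iu_{t_0}-I\Qe}\le R_1/32)\ge1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $u_0\ge\Qe$ and $\rho_0\ge(1-\gamma)U-1>0$. Suppose that $u_t\ge\Qe$ and $\rho_t\ge0$. Since $0\le\beta_tg_t\le\bar p\beta_t\le1/2$, we get $\Qe\le\bH u_t\le u_{t+1}\le u_t$. Monotonicity of $\bH$ then gives
\[
\rho_{t+1}\ge u_{t+1}-\bH u_t=(1-\beta_tg_t)\rho_t .
\]
The claims follow by induction, using $1-y\ge e^{-2y}$ on $[0,1/2]$.

(b) By \eqref{H} and the Lipschitz property of $\sigma$,
\[
\osc(\rho_t)\le\osc(u_t)+(1+U)\omega(h),\qquad \osc(g_t)\le\omega(h)+\bar p\osc(u_t)/\tau .
\]
Also $\osc(u_{t+1})\le\osc(u_t)+\beta_t(U\osc(g_t)+\bar p\osc(\rho_t))$ and $\osc(u_0)=0$. Gr\"onwall's inequality bounds these three oscillations by $\omega(h)$ times a constant depending on $\tau$. Finally, $\osc(1/\rho_t)\le\osc(\rho_t)/\rho_{\min}^2$.

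(c) Starting at time $k$, form $n_0$ consecutive windows $\mathcal W$, each with $\sum_{t\in\mathcal W}\beta_t\in[2/\kappa,2/\kappa+1]$. They lie in $[k,t_0)$. For a fixed $y$, the terms of
\[
X_{\mathcal W}(y)=\sum_{t\in\mathcal W}\beta_t\big(\mu_t(y)-\mE[\mu_t(y)|\mcf_{t-k}]\big)
\]
are centered, and they are uncorrelated at distance $k$ or more. Thus $\mE X_{\mathcal W}(y)^2\le2k\bar p^2\sum_{t\in\mathcal W}\beta_t^2\le C\eta$.

Fix a finite net in $\mcx$ such that every $y$ has a net point $y'$ with $\sup_z|p(y|z)-p(y'|z)|\le p_0/4$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|X_{\mathcal W}(y')|\le\frac{p_0}{4}\sum_{t\in\mathcal W}\beta_t$ for all windows and net points. On this event, $\sum_{t\in\mathcal W}\beta_t\mu_t\ge\frac{p_0}{2}\sum_{t\in\mathcal W}\beta_t$ everywhere. Hence $\sum_{t\in\mathcal W}\beta_tg_t\ge1$ everywhere.

Let $E$ be the value of $\|u_t-\Qe\|_\infty$ at the start of a window. Within the window, $\bH u_t\le\Qe+\gamma E$ by (a), and so
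\[
u_{t+1}-\Qe-\gamma E\le(1-\beta_tg_t)(u_t-\Qe-\gamma E).
\]
At the end of the window, the error is at most $\gamma E+e^{-1}(1-\gamma)E\le\frac{1+\gamma}2E$. The choice of $n_0$ and Lemma~\ref{l:feat}(b) give the claim.
\end{proof}

\begin{lemma}\label{l:global}
For every $\delta\in(0,1)$, if $\eta$ is small enough, then
\[
\mP\big(\mcr_{t_0}\cap\{\nv{\theta_{t_0}-I\Qe}\le R_1/16\}\big)\ge1-\delta/2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Weighted distance. With coordinatewise products, define
\[
\xi_t=\theta_t-Iu_t,\qquad W_t=I(1/\rho_t),\qquad L_t=\langle\xi_t,W_t\xi_t\rangle_v\ge\nv{\xi_t}^2/U .
\]
Then $L_0=0$. Let $\nu$ be the first time with $\nv{\xi_\nu}>1$, and let $J_t=\one\{t\le\nu\}$, which is $\mcf_{t-1}$-measurable. If $J_t=1$, then $\nv{\theta_i}\le R-1$ for $i<t$, and so $\mcr_t$ holds by \eqref{det}.

Lemma~\ref{l:aux}(a) gives $W_{t+1}\le(1+2\bar p\beta_t)W_t$. Moreover,
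\[
\xi_{t+1}-\xi_t=\theta_{t+1}-\theta_t+\beta_tI(g_t\rho_t),\qquad W_t\,I(g_t\rho_t)=Ig_t .
\]
Expanding the square and using \eqref{inc} and $\beta_t\le\alpha_t$, we get, for $t<t_0$,
\begin{equation}\label{Lrec}
L_{t+1}\le(1+2\bar p\beta_t)\big(L_t+2\beta_t\Lambda_t+C\alpha_t\beta_t(1+\Delta_t^2)\big),
\end{equation}
where $\Lambda_t=\Delta_tQ_{W_t\xi_t}(z_t)+\langle\xi_t,Ig_t\rangle_v$.

\textbf{Step 2.} Removing the noise. Let $\xi'=\theta_{t-1}-Iu_t$. This vector is $\mcf_{t-1}$-measurable, and $\nv{\xi'}\le2R$ when $J_t=1$. In that case we also have
\[
\nv{\xi_t-\xi'}\le3R\eta,\qquad\|Q_{W_t(\xi_t-\xi')}\|_\infty\le\eta|\Delta_{t-1}|/\rho_{\min}.
\]
By Lemma~\ref{l:mom}, replacing $\xi_t$ by $\xi'$ changes $\mE[J_t\Lambda_t]$ by $o(1)$. Next, \eqref{inc} and \eqref{greedy} give
\[
\big|\mE[\Delta_t|\mcf_t]-(\bH Q_{t-1}-Q_{t-1})(z_t)\big|\le\chi_t+2\eta|\Delta_{t-1}| .
\]
Multiplied by $J_t$, the right side has second moment $o(1)$, by Lemma~\ref{l:mom}. Also $\mE[J_tQ_{W_t\xi'}(z_t)^2]\le C$ by \eqref{up}. Conditioning first on $\mcf_t$ and then on $\mcf_{t-1}$, we obtain
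\[
\mE[J_t\Lambda_t]\le\mE\Big[J_t\Big(\big\langle D_t(\bH Q_{t-1}-Q_{t-1}),Q_{W_t\xi'}\big\rangle+\langle\xi',Ig_t\rangle_v\Big)\Big]+o(1).
\]

\textbf{Step 3.} Removing the features. Let $Z=Q_{t-1}-u_t$, and work on $\{J_t=1\}$. Lemma~\ref{l:feat}(b)--(d) and Lemma~\ref{l:aux}(b) show that each of
\[
\|Q_{\xi'}-Z\|,\qquad\|Q_{W_t\xi'}-Z/\rho_t\|,\qquad|\langle\xi',Ig_t\rangle_v-\langle Z,g_t\rangle|
\]
is at most $o(1)$. These estimates use no regularity of $D_t$. By \eqref{H}, $\|D_t(\bH Q_{t-1}-Q_{t-1})\|\le C$. Since $\bH Q_{t-1}-Q_{t-1}=(\bH Q_{t-1}-\bH u_t)-Z-\rho_t$, the expression multiplying $J_t$ above is at most
\begin{equation}\label{three}
\big\langle D_t(\bH Q_{t-1}-\bH u_t),Z/\rho_t\big\rangle-\langle D_tZ,Z/\rho_t\rangle-\langle D_t-g_t,Z\rangle+o(1).
\end{equation}

\textbf{Step 4.} The sign of the policy term. By \eqref{H}, the first term of \eqref{three} is at most $C\|Z\|^2\le CL_t+o(1)$. The second is nonpositive. For the third, fix $x$ and write $q=Q_{t-1}(x,\cdot)$, $u=u_t(x,\cdot)$ and $\pi=\pi_{t-1}(\cdot|x)$. Both $\pi$ and $\sigma(u)$ are $\epsilon$-soft, so
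\[
\pi\cdot q\ge M(q)-\chi_{t-1}\ge\sigma(u)\cdot q-\chi_{t-1},\qquad
\sigma(u)\cdot u\ge M(u)-\tau\log|\mca|\ge\pi\cdot u-\tau\log|\mca| .
\]
Adding these inequalities and integrating against the density $\mu_t$ gives
\[
-\langle D_t-g_t,Z\rangle\le\chi_{t-1}+\tau\log|\mca| .
\]
Therefore $\mE[J_t\Lambda_t]\le C\,\mE[J_tL_t]+\tau\log|\mca|+o(1)$.

\textbf{Step 5.} Conclusion. Let $\bar L_t=L_{\min\{t,\nu+1\}}$. Then $\bar L_{t+1}-\bar L_t=J_t(L_{t+1}-L_t)$ and $J_tL_t\le\bar L_t$. By \eqref{Lrec}, Step~4 and Lemma~\ref{l:mom},
\[
\mE\bar L_{t+1}\le(1+C\beta_t)\,\mE\bar L_t+C\beta_t(\tau+o(1)).
\]
Hence $\mE\bar L_{t_0}\le C\tau+o(1)$. Choose $\tau$ small, and then $\eta$ small. By Markov's inequality, with probability at least $1-\delta/4$,
\[
\nv{\xi_{\min\{t_0,\nu+1\}}}\le R_1/32 .
\]
If $\nu<t_0$, then \eqref{det} and \eqref{small} give $\nv{\xi_{\nu+1}}\ge1-3R\eta-\bar pR\eta\ge1/2$. On the event above we therefore have $\nu\ge t_0$. Thus $\mcr_{t_0}$ holds and $\nv{\xi_{t_0}}\le R_1/32$. Lemma~\ref{l:aux}(c) completes the proof.
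\end{proof}

\section{Analysis near $\Qe$}

Fix a deterministic parameter $\theta^\circ$, and put $f=Q_{\theta^\circ}-\Qe$ and $\err=\|f\|+\zeta$. We assume that
\begin{equation}\label{comp}
\nv{\theta^\circ-I\Qe}\le R_1/16,\qquad\|f\|\le R_1 .
\end{equation}
Define
\[
\tth_t=\theta_t-\theta^\circ,\qquad q_t=Q_{\tth_t},\qquad Y_t=q_t(z_t),\qquad V_t=\nv{\tth_t}^2-\gamma\beta_tY_t^2 .
\]
By Lemma~\ref{l:feat}(a), $(1-\alpha_t)\nv{\tth_t}^2\le V_t\le\nv{\tth_t}^2$. For $t\ge t_0$, let
\[
\Omega_t=\mcr_{t_0}\cap\{\nv{\tth_{t_0}}\le R_1/8\}\cap\{\nv{\tth_i}\le R_1\text{ for }t_0\le i\le t\}.
\]
Lemma~\ref{l:global} gives $\mP(\Omega_{t_0})\ge1-\delta/2$.

The bound $\nv{\tth_i}\le2R_1$ implies $\nv{\theta_i}\le R$. So by \eqref{det} and \eqref{small}, from any time at which $\nv{\tth_i}\le R_1$, the iterate moves by at most $R_1/8$ during the next $2k+1$ steps. In particular, $\Omega_{t_1}=\Omega_{t_0}$. Also, on $\Omega_{t-k}$ the event $\mcr_{t+1}$ holds, $\nv{\tth_i}\le2R_1\le1$ for $t_0\le i\le t+1$, and $\|Q_t-\Qe\|\le3R_1$.

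\begin{lemma}\label{l:drift}
Let $t\ge t_0+k$, and let $J$ be $\mcf_{t-k}$-measurable with $0\le J\le\one_{\Omega_{t-k}}$. Write $\mE_J[X]=\mE[JX]$. Then
\begin{align}
\mE_J[V_{t+1}-V_t]&\le\beta_t\,\mE_J\big[-w_0\|q_t\|^2+K\err^2\big]+K\alpha_t\beta_t,\label{d1}\\
\mE_J[(V_{t+1}-V_t)^2]&\le K\alpha_t\beta_t .\label{d2}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Telescoping. Let $Y'=q_t(z_{t+1})$. The equation $\Qe=\bH\Qe$ gives
\[
\mE[\Delta_t|\mcf_t]=\gamma\mE[Y'|\mcf_t]-Y_t+e_t,\qquad
e_t=\gamma\mE[f(z_{t+1})|\mcf_t]-f(z_t)-\gamma\int\mu_{t+1}\gap_{\pi_t}.
\]
We use $2Y'Y_t\le Y'^2+Y_t^2$ and $2e_tY_t\le(1-\gamma)Y_t^2+e_t^2/(1-\gamma)$. Together with \eqref{steps} and \eqref{inc}, these give
\[
\frac{\mE_J[V_{t+1}-V_t]}{\beta_t}\le\mE_J\Big[-(1-\gamma)Y_t^2+\frac{e_t^2}{1-\gamma}\Big]+\gamma\,\mE_J\big[Y'^2-(1-\alpha_t)Y_{t+1}^2\big]+\alpha_tG^2 .
\]
Since $|Y_{t+1}-Y'|\le\alpha_t|\Delta_t|$, we have $Y_{t+1}^2\ge(1-\alpha_t)Y'^2-\alpha_t\Delta_t^2$. The second expectation on the right is thus at most $\alpha_t\mE_J[2Y'^2+\Delta_t^2]$. By \eqref{up} and Lemma~\ref{l:mom}, this is at most $K\alpha_t$.

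\textbf{Step 2.} Excitation. By \eqref{steps}, \eqref{inc} and Lemma~\ref{l:mom},
\[
\mE_J\|q_t-q_{t-k}\|_\infty^2\le(2k\alpha_tG)^2\le4G^2\alpha_t .
\]
Applying \eqref{low} to $q_{t-k}$, we get
\[
\mE_J[Y_t^2]\ge\frac\kappa2\,\mE_J\|q_{t-k}\|^2-K\alpha_t\ge\frac\kappa4\,\mE_J\|q_t\|^2-K\alpha_t .
\]

\textbf{Step 3.} Bias. Where $J>0$, Lemma~\ref{l:gap} and \eqref{greedy} give $\int\gap_{\pi_t}\le\kappa'\|q_t\|+\|f\|+2\chi_t$. By \eqref{up} and Lemma~\ref{l:mom},
\[
\mE_J[e_t^2]\le\mE_J\big[6\bar p^2\kappa'^2\|q_t\|^2+K\err^2\big]+K\alpha_t .
\]
We have $6\bar p^2\kappa'^2/(1-\gamma)\le w_0$ and $(1-\gamma)\kappa/4=2w_0$. Combining the three steps proves \eqref{d1}.

\textbf{Step 4.} Second moment. Where $J>0$, \eqref{inc} gives $(\nv{\tth_{t+1}}^2-\nv{\tth_t}^2)^2\le4\alpha_t\beta_t\Delta_t^2$. For $i\in\{t,t+1\}$, Lemma~\ref{l:feat}(a) gives $(\beta_iY_i^2)^2\le\alpha_t\beta_tY_i^2$. Finally, $|Y_i|\le|q_{i-1}(z_i)|+|\Delta_{i-1}|$, so that $\mE_J[Y_i^2]\le K$ by \eqref{up} and Lemma~\ref{l:mom}. This proves \eqref{d2}.
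\end{proof}

\begin{lemma}\label{l:trap}
Suppose that the coding is $\lambda$-stable, where $\lambda\ge0$. Then, for $T\ge t_1$,
\[
\mP(\Omega_{t_0}\setminus\Omega_T)\le C\sum_{t<T}\beta_t\Big(\alpha_t+\big(K\err^2-\lambda w_0R_1^2/16\big)_+\Big).
\]
\end{lemma}

\begin{proof}
Let $\Psi(V)=\frac12(V-R_1^2/4)_+^2$. Its derivative is $1$-Lipschitz, so
\[
\Psi(V_{t+1})-\Psi(V_t)\le\Psi'(V_{t-k})(V_{t+1}-V_t)+\sum_{i=t-k}^t|V_{i+1}-V_i|\,|V_{t+1}-V_t| .
\]
Let $t\ge t_1$, multiply by $\one_{\Omega_{t-k}}$, and take expectations.

For the first term, apply \eqref{d1} with $J=\one_{\Omega_{t-k}}\Psi'(V_{t-k})$. Where $J>0$ we have $\nv{\tth_{t-k}}>R_1/2$. Hence $\nv{\tth_t}\ge R_1/4$ and $\|q_t\|^2\ge\lambda R_1^2/16$. For the sum, use the Cauchy--Schwarz inequality, the inclusion $\Omega_{t-k}\subseteq\Omega_{i-k}$, and \eqref{d2} with \eqref{steps}. The result is
\[
\mE\big[\Psi(V_{t+1})-\Psi(V_t);\Omega_{t-k}\big]\le\beta_t\big(K\err^2-\lambda w_0R_1^2/16\big)_++C\alpha_t\beta_t .
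\]

Let $\nu$ now be the first time after $t_0$ with $\nv{\tth_\nu}>R_1$. On $\Omega_{t_0}$ we have $\nu>t_1$ and $\Psi(V_{t_1})=0$. Summed over $t_1\le t<T+k$, the left side therefore equals $\mE[\Psi(V_{\min\{\nu,T\}+k});\Omega_{t_0}]$. If $\nu\le T$, then $\nv{\tth_{\nu+k}}\ge7R_1/8$. In that case $V_{\nu+k}\ge R_1^2/2$ and $\Psi(V_{\nu+k})\ge R_1^4/32$. The right side is nonincreasing in $t$, and $t_1\ge k$, so its sum is at most the sum over $t<T$. Markov's inequality gives the claim.
\end{proof}

\section{Proof of Theorems~\ref{t1}, \ref{t2} and~\ref{t3}}

All the lemmas above allow any $B$ with $B^2\alpha_0\le1$, so Theorem~\ref{t3} is proved along with the other two. For $t\ge t_1$, let $y_t=\mE[V_t;\Omega_{t-k}]\in[0,1]$. Since $V_{t+1}\ge0$ and the events decrease, \eqref{d1} gives
\begin{equation}\label{rec}
y_{t+1}\le y_t-w_0\beta_t\,\mE\big[\|q_t\|^2;\Omega_{t-k}\big]+K\beta_t(\err^2+\alpha_t).
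\end{equation}
By Lemma~\ref{l:feat}(b) and \eqref{H},
\begin{equation}\label{interp}
\|Q_{I\Qe}-\Qe\|\le\sqrt{|\mca|}\,\osc(\Qe)\le\sqrt{|\mca|}\,(1+U)\,\omega(\eta).
\end{equation}

\textbf{Diminishing step size.} The steps are admissible because $wv/2\le1$. Let $Q_{\theta^\circ}$ be the orthogonal projection of $\Qe$ onto the span of the features. Both $\|f\|$ and $\sqrt\lambda\,\nv{\theta^\circ-I\Qe}$ are at most the left side of \eqref{interp}. For small $\eta$, condition \eqref{comp} therefore holds, and the positive part in Lemma~\ref{l:trap} vanishes. Moreover, $t_*=2/(wv\alpha_0)\ge4$ and $\sum_t\alpha_t\beta_t\le4\alpha_0/w$. Hence $\Omega=\bigcap_T\Omega_T$ has probability at least $1-\delta$ for small $\eta$.

We have $w_0\|q_t\|^2\ge wV_t$. Write $n=t+t_*$ and multiply \eqref{rec} by $n(n-1)$. This gives
\[
n(n-1)\,y_{t+1}\le(n-1)(n-2)\,y_t+\frac Kw\Big(n\err^2+\frac1{wv}\Big).
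\]
Summing over $t_1\le t<T$ yields
\[
y_T\le K\Big(\frac{(t_1+t_*)^2}{T^2}+\frac{\err^2}{w}+\frac1{w^2vT}\Big).
\]
Since $\frac2w\log\frac{t_1+t_*}{t_*}\le\sum_{t<t_1}\beta_t\le S+1$, we have $t_1+t_*\le Ct_*$. Finally, $\|Q_T-\Qe\|^2\le4V_T+2\err^2$ and $\Omega\subseteq\Omega_{T-k}$. This proves Theorem~\ref{t1}.

\textbf{Constant step size.} Take $\theta^\circ=I\Qe$. For small $\eta$, condition \eqref{comp} follows from \eqref{interp}. If $\beta_0T\ge2(S+1)$, then $t_1\le T/2$. Let $\Omega=\Omega_T$. Lemma~\ref{l:trap} with $\lambda=0$ gives
\[
\mP(\Omega_{t_0}\setminus\Omega)\le C\beta_0T(\alpha_0+\err^2)\le C\eta,
\]
so $\mP(\Omega)\ge1-\delta$ for small $\eta$. Summing \eqref{rec} gives
\[
w_0\beta_0\sum_{t_1\le t<T}\mE[\|q_t\|^2;\Omega]\le1+K\eta .
\]
Theorem~\ref{t2} follows from $\|Q_t-\Qe\|^2\le2\|q_t\|^2+2\err^2$ and $\err^2\le1/(\beta_0T)$. \qed

\section{Proof of Corollary~\ref{cor} and Lemma~\ref{l:perf}}

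\begin{proof}[Proof of Corollary~\ref{cor}]
Tensor-product splines of order greater than $s$ approximate an $s$-H\"older function with error $O(\ell^s)$ \cite{Sch}. In the first case, $h\to0$, $\alpha_0=2/(w\log T)\to0$ and $t_*/T\to0$, so Theorem~\ref{t1} applies for large $T$. Its bound is
\[
O\big(\ell^{2s}+\ell^{-d}/T+(\ell^{-d}/T)^2\log^2T\big)=O\big(T^{-2s/(2s+d)}\big).
\]
In the second case, $\err=O(\ell)$ by Lemma~\ref{l:feat}(b), and $\alpha_0vT\asymp\ell^{-2}/\log T\to\infty$. Also $\alpha_0vT(\alpha_0+\err^2)=O(1/\log T)$. Thus Theorem~\ref{t2} applies for large $T$, and its bound is $O(\ell^2\log T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:perf}]
The Bellman operator of $\pi$ moves $\Qe$ by $\gamma\int p(y|z)\gap_\pi(y)\,dy$ at the pair $z$. Since $\gap_\pi(y)\le\zeta+2\max_a|Q-\Qe|(y,a)$, this is at most $\bar p(\zeta+2\|Q-\Qe\|)$. That operator is a $\gamma$-contraction with fixed point $Q^\pi$, which gives the first bound. Likewise, $0\le Q^*\le1/(1-\gamma)$ implies $\|\bH Q^*-Q^*\|_\infty\le\epsilon/(1-\gamma)$, which gives the second.
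\end{proof}

\end{document}
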